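# From Clusters to Relations: The Decidability Boundary of Relational d-Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational causal model is a template that yields one causal graph for every database over its schema. Relational d-separation asks whether a separation holds in all of these graphs. The standard lifted test was shown to be incomplete in 2015, which left open whether any sound and complete test exists. We settle this question by adapting the reduction of clusters to a few representatives.

Under path semantics, relational d-separation is decidable when the conditioning variables have at most four hops, and undecidable when five are allowed. Under the original bridge burning semantics, it is decidable when the dependencies have at most four hops, and undecidable when ten are allowed. The algorithms cover every schema. The undecidability results hold for acyclic models in which every relationship is many-to-many. In particular, no effective calculus is both sound and complete for relational d-separation.

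## 1 Introduction

Causal discovery and adjustment rely on reading conditional independences from a graph by d-separation. When units interact, the graph depends on how they are linked. Relational causal models describe this situation by a finite template, which is grounded on a *skeleton* of entities and relationships. Maier, Marazopoulou and Jensen [MMJ13] defined relational d-separation as d-separation in the ground graph of every skeleton.

There are infinitely many skeletons, so the definition is not an algorithm. The abstract ground graph was introduced to supply one [MMJ13], but Lee and Honavar [LH15] proved that it misses valid separations. They suggested a further test, which would check whether some ground graph realizes a reported connection, and left its design open.

Cluster graphs raise a similar question, since a cluster-level statement must hold in every compatible micro-level graph. There the difficulty is removed by a reduction of Yvernes et al. [YDR+25], on which Li's L2C framework [Li26] is built. A connecting structure uses a cluster in only a few roles, so three representatives per cluster suffice. L2C also proposes forming the clusters from local patterns.

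We carry these two ideas over to skeletons. We cluster items by their local patterns and reroute a connection through boundedly many representatives of each cluster. We then show that in general no reduction of this kind can exist. There are three contributions.

1) We prove a reduction theorem for skeletons, with arbitrary arities and cardinality constraints. It gives a sound and complete algorithm under bridge burning semantics for dependencies of at most four hops and arbitrary queries. It also gives one under path semantics for conditioning variables of at most four hops and arbitrary dependencies.

2) We prove that the general problem is $\Pi^0_1$-complete under both semantics. The proof uses separate incoming and outgoing representatives to realize a cyclic automaton inside an acyclic model.

3) Under path semantics the two results meet: the boundary lies exactly between four and five hops.

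## 2 Related Work

Our results draw on three lines of work.

**Relational Causal Models.** Bridge burning semantics and abstract ground graphs are due to [MMJ13]. The counterexample of [LH15] concerns that particular representation and uses one-to-one relationships. Lee and Honavar [LH16] later characterized Markov equivalence under path semantics. That result compares two models and does not evaluate a separation query. Ahsan, Arbour and Zheleva [AAZ22] introduce relational $\sigma$-separation. They also state that abstract ground graphs are complete when every entity has degree greater than one, an assumption meant to exclude the one-to-one obstruction. Corollary 5.4 shows that no lower bound on degrees yields a decision procedure.

**Cluster Reduction.** The reduction in [YDR+25, Li26] concerns micro-level edges that may be placed freely, subject to a cluster graph and acyclicity. We borrow its idea and use none of its theorems. In a relational model, both the edges and the conditioning set are computed from the skeleton, so changing one link can alter both.

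**Logic and Automata on Graphs.** Several of our tools are known. Counting local patterns by integer programming is standard for two-variable logic [PH05] and for graph-walking automata [Mar24]. Lemma 4.5 uses the algebraic method for skew set-pair inequalities [Alo85]. Programs that can test for loops can force grids [GJ12, Nak25]. A vertex adjacent to all relevant others is the spy point of [BS95]. Undirected reachability simulates deterministic computation [LP82]. Our task is to obtain such tests from relational paths and conditioning alone.

We know of no earlier undecidability result for relational d-separation, and no earlier complete algorithm for the classes treated here.

## 3 Preliminaries

### 3.1 Notation

Capital letters denote classes and attributes, lowercase letters denote items, and bold letters denote sets of relational variables or dependencies. An item of class $I$ is an *$I$-item*. The definitions follow [MMJ13, LH15, LH16].

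### 3.2 Skeletons

**Definition 3.1 (Schema and skeleton).** A *schema* has finitely many entity classes and relationship classes, each with attributes. A relationship class $R$ has two or more distinct participating entity classes $E$, each with a cardinality $\mathrm{card}(R,E)\in\{\text{one},\text{many}\}$.

A *multiskeleton* is a finite bipartite graph of entity items and relationship items. An $R$-item has exactly one neighbor, its *participant*, in each participating class, and no other neighbors. If $\mathrm{card}(R,E)=\text{one}$, each $E$-item has at most one neighbor of class $R$. Two relationship items are *twins* if they have the same class and participants. A *skeleton* is a multiskeleton without twins.

Our results also hold if skeletons may contain twins. Step 4 in the proof of Theorem 5.1 is then omitted.

**Definition 3.2 (Paths and terminal sets).** A *relational path* with $m$ *hops* is an alternating sequence $P=[I_0,\dots,I_m]$ of entity and relationship classes, in which each entity class participates in the classes next to it. It contains no segment $[E,R,E]$, and it contains $[R,E,R]$ only if $\mathrm{card}(R,E)=\text{many}$. The *terminal set* $P|_x$ of an $I_0$-item $x$ has two standard definitions.

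- *Bridge burning semantics.* Put $L_0=\{x\}$. Let $L_l$ consist of the $I_l$-items that have a neighbor in $L_{l-1}$ and lie in no earlier level. Then $P|_x=L_m$.
- *Path semantics.* $P|_x$ consists of the ends of the simple paths from $x$ with class sequence $P$.

### 3.3 Relational Models

**Definition 3.3 (Model and ground graph).** A *relational variable* $P.A$ is a path together with an attribute of its last class. A *model* is a finite set $\mathbf D$ of *dependencies* $P.A\to[I_0].A'$, where $P$ starts at $I_0$. We require the induced graph on attributes to be acyclic. The *ground graph* on a skeleton has a node $x.A$ for each item and each of its attributes. It has an edge $y.A\to x.A'$ whenever $P.A\to[I_0].A'$ is in $\mathbf D$ and $y\in P|_x$.

A walk in a ground graph is *open* given a set of nodes if its colliders are in the set and its other nodes, including its ends, are not. As usual, d-connection is equivalent to the existence of an open walk.

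**Definition 3.4 (Relational d-separation).** A *query* consists of sets $\mathbf X,\mathbf Y,\mathbf Z$ of relational variables whose paths start at one class $B$. Write $\mathbf X|_b=\{x.A: P.A\in\mathbf X,\ x\in P|_b\}$. The query is *connected in* $(\sigma,b)$ if the ground graph on $\sigma$ has a walk from $\mathbf X|_b$ to $\mathbf Y|_b$ that is open given $\mathbf Z|_b$. It is *separated* if this happens for no skeleton $\sigma$ and no $B$-item $b$.

An *instance* is a schema, a model and a query. We write $a$ for its largest arity and $h\ge2$ for an upper bound on the hops of its paths. *Bounded* means bounded by a computable function of the instance, independently of the skeleton.

## 4 Method

We first identify the terminal sets that survive rewiring. We then give the tools for reducing a skeleton. Finally, we show how a model can simulate an automaton.

### 4.1 Local Patterns

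Every item has a *slot* whose value is the item itself. A relationship item also has one slot for each participating class, whose value is that participant. The slots of a walk are those of its items, indexed by position.

**Definition 4.1 (Witnessed and local paths).** Fix a semantics.

A path $P$ is *witnessed* if there is a list of at most $(h+1)^2$ inequalities between slots with the following property. In every multiskeleton, $y\in P|_x$ if and only if some walk from $x$ to $y$ with class sequence $P$ satisfies the list. Such a walk is a *witness*.

A path $P$ is *local* if $P|_b$ is the last of a sequence of sets $A_1,A_2,\dots$ given by fixed rules. The rule for $x\in A_i$ may use the class of $x$, whether $x=b$, its membership in earlier sets, and whether it has zero, one or at least two neighbors in each earlier set.

A path is *plain* if it has at most four hops or repeats no class.

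**Lemma 4.2.** Under bridge burning semantics every path is local. Under path semantics every path is witnessed. Under either semantics a plain path is both.

*Proof.* The first two claims restate Definition 3.2. If no class repeats, the semantics agree. It remains to treat paths of at most four hops. Equal classes can then occur only at distance two or four, and equal classes at distance two are relationship classes.

Under bridge burning, $y\in P|_x$ if and only if some walk $x=x_0,\dots,x_m=y$ with class sequence $P$ has $x_l\notin L_k$ for all $k<l$. For $k=0$ this says $x_l\ne x_0$. The other cases with equal classes are $(k,l)=(1,3)$ and $(2,4)$. In the first, the condition says that $x_0$ is not a participant of $x_3$. In the second, $x_0$ is a relationship item, so $L_1=\{x_1\}$. Given $x_4\neq x_0$, the condition says that $x_1$ is not a participant of $x_4$. All of these are slot inequalities.

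Under path semantics, let $L_l$ be the terminal set of the prefix with $l$ hops. Take an $I_l$-item $x\ne b$. When $x$ is appended to a simple path, it can collide only with position $l-2$. So if $l=1$ or $x\notin L_{l-2}$, then $x\in L_l$ exactly when $x$ has a neighbor in $L_{l-1}$.

If $x\in L_{l-2}$, then $x$ is a relationship item. In this case $x\in L_l$ exactly when some neighbor $y\in L_{l-1}$ has at least two neighbors in $L_{l-2}$. Necessity is clear. For sufficiency, take a simple path to such a neighbor other than $x$, and append $y$ and $x$. The result is simple because $x,y\neq b$ and $[E,R,E]$ is forbidden. These rules are local. ∎

A *coloring* of a multiskeleton always determines the classes. A color is *private* if exactly one item has it. The *profile* of an item is its color together with its number of neighbors of each color, truncated at two.

**Definition 4.3 (Imitation).** A finite colored graph *imitates* $(\sigma,c)$ if each of its profiles occurs in $\sigma$ and each private color of $\sigma$ occurs in it exactly once.

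An imitation is a multiskeleton, because participation and cardinality constraints can be read from profiles. It remains an imitation when the coloring is coarsened.

**Lemma 4.4.** Suppose $b$ has a private color, and the sets $A_i$ defining a local path are unions of color classes. In any imitation, based at the copy of $b$, each $A_i$ is the union of the same color classes. Adjacent items with private colors have adjacent copies.

*Proof.* Use induction on $i$. Everything used by the rule for $A_i$ is determined by the profile of the item, and that profile occurs in $\sigma$. For the last claim, the copy of a privately colored item has the profile of that item. ∎

### 4.2 Cluster Reduction

Suppose every dependency path is witnessed. Each edge of a ground walk has a *kind*, consisting of a dependency that produces it and the direction in which it is crossed. Choose a witness for the edge and read it in the direction of travel. We call this a *leg*.

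**Lemma 4.5 (Few roles per item).** In the legs of a shortest open walk between two given nodes, each item occurs at most $\mu=2|\mathbf D|(h+1)2^{(h+1)^2}$ times.

*Proof.* Consider $s$ legs of the same kind that have the same item at the same position. Number them in order of travel, and cut each at that position.

For $i<j$, join the first part of leg $i$ to the second part of leg $j$. If the result were a witness, it would give one ground edge of the same kind that replaces the whole stretch from leg $i$ through leg $j$. Collider status at both ends would be unchanged, so we would have a shorter open walk. Hence the joined walk violates an inequality between a slot of its first part and a slot of its second part.

Identify items with distinct real numbers. For the $k$th inequality that crosses the cut, let $u_{ik}$ and $w_{ik}$ be the values of its first and second slots in leg $i$. The $s\times s$ matrix with entries $\prod_k(u_{ik}-w_{jk})$ vanishes above the diagonal and is nonzero on it, so it has rank $s$. Expanding the product writes it as a sum of at most $2^{(h+1)^2}$ matrices of rank at most one. Summing over kinds and positions gives the bound. ∎

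An entity may still have arbitrarily many links outside the legs. The next lemma moves those links to representatives.

A *core* of $(\sigma,c)$ is a set of edges that contains, for each entity and each color, two edges from that entity to that color, or all such edges if there are fewer. Two slots are *rivals* if their items are at distance at most $h$ in the core and their values in $\sigma$ differ.

**Lemma 4.6 (Representatives).** Let the core have maximum degree at most $\Delta$, where $\Delta\ge a$, and put $\Lambda=(a+1)(\Delta+1)^h$. Cluster the entities by profile. Choose $\Lambda+1$ representatives in each cluster, or all its members if there are fewer. There is a multiskeleton $\sigma_1$ on the same items such that:

1. $\sigma_1$ contains the core, and every item keeps its profile;
2. every item other than a representative has degree at most $\Delta$;
3. under some refinement $c_1$ of $c$, the values in $\sigma_1$ of any two rivals have different colors.

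If $c$ has $C$ colors, then $c_1$ needs at most $C((\Delta+1)\Lambda+1)$ colors, plus one for each representative.

*Proof.* Each slot has at most $\Lambda$ rivals. Process in turn the non-core edges $(r,e)$ whose entity $e$ is not a representative. The cluster of $e$ has $\Lambda+1$ representatives. One of them, $e'$, is not the current value of any rival of this slot of $r$. Replace $(r,e)$ by $(r,e')$.

Rivals keep different values, and $r$ keeps its profile. Since the edge was outside the core, $e$ has two core edges to the color of $r$. So does $e'$, which has the same profile. Hence $e$ and $e'$ keep their profiles too.

At the end, entities other than representatives have only core edges, which proves 2. A non-representative is therefore the value of at most $\Delta+1$ slots. Give the representatives private colors, and color the other items greedily to obtain 3. ∎

Cardinality constraints can tie the sizes of different clusters together. The last tool balances these sizes.

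**Lemma 4.7 (Small imitations).** A multiskeleton with $C$ colors has an imitation with at most $2^{O(C^3)}$ items, where the implied constant is effective.

*Proof.* Introduce an integer variable $n_\pi\ge1$ for each profile $\pi$ that occurs, with $n_\pi=1$ if its color is private. Write $\pi(\gamma)\in\{0,1,2\}$ for its count of color $\gamma$. For every relationship color $\rho$ and entity color $\gamma$, require
$$\sum_{\pi\text{ of color }\rho}n_\pi\,\pi(\gamma)\ \ge\ \sum_{\pi\text{ of color }\gamma}n_\pi\,\pi(\rho),$$
with equality unless some profile on the right has $\pi(\rho)=2$. The actual counts satisfy this system.

Conversely, given a solution, create $n_\pi$ items for each profile, with the prescribed half-edges. Match the half-edges between $\rho$ and $\gamma$. Attach any surplus on the relationship side to an entity whose count is two. A relationship item has at most one half-edge to each color, so no parallel edges arise. The result is an imitation.

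We use the following theorem [Pap81]. If $m$ linear equations in $n$ unknowns have integer data of absolute value at most $\alpha$ and a nonnegative integer solution, then they have one with entries at most $n(m\alpha)^{2m+1}$. After shifting the variables by one and adding slack variables, we have $m\le C^2+C$ and $n,\alpha\le2^{O(C)}$. ∎

Call an instance *tame* if every dependency path is witnessed and every path in $\mathbf Z$ is local. The three lemmas justify the following procedure.

> **Algorithm 1: Deciding a tame instance**
>
> **Step 1.** Compute the bound $N$ of Theorem 5.1.
>
> **Step 2.** For each skeleton with at most $N$ items and each base item, build the ground graph and test d-separation.
>
> **Step 3.** Return a connecting skeleton if one was found. Otherwise return "separated".

### 4.3 Automata in Acyclic Models

**Definition 4.8 (Walker).** A *walker* has finitely many states, including an initial state $q_0$ and an accepting state $q_1$. Each state $q$ has a class $I_q$ and a *guard* $G_q$, which is a path from $B$ to $I_q$. A transition $\delta$ from $q$ to $q'$ has a path $P_\delta$ from $I_{q'}$ to $I_q$. It also has a finite set of *vetoes*, which are paths from $B$ to $I_q$.

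In $(\sigma,b)$, a *configuration* is a pair $(q,y)$ with $y\in G_q|_b$. For any $I_q$-item $y$, a configuration $(q',x)$ is a *target* of $(\delta,y)$ if $y\in P_\delta|_x$ and $y\notin V|_b$ for every veto $V$ of $\delta$. A configuration $(q,y)$ may step to any such target. It is *winning* if some sequence of steps, possibly empty, leads to state $q_1$.

The walker is *deterministic* if no transition leaves $q_1$ and the following hold in every $(\sigma,b)$.

- (D1) At each configuration, at most one transition has a target.
- (D2) If $(\delta,y)$ has two or more targets, none of them is winning.

**Lemma 4.9.** From a deterministic walker one can compute a model and a query that is connected in $(\sigma,b)$ exactly when some configuration with state $q_0$ is winning. Every attribute is a source or a sink. Every path of positive length in the model or query is a path of the walker.

*Proof.* Give each state an incoming representative, an attribute $\mathrm{In}_q$ of $I_q$. Give each transition $\delta$ from $q$ to $q'$ an outgoing representative, an attribute $\mathrm{Out}_\delta$ of $I_q$, with dependencies
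$$[I_q].\mathrm{Out}_\delta\to[I_q].\mathrm{In}_q,\qquad P_\delta.\mathrm{Out}_\delta\to[I_{q'}].\mathrm{In}_{q'}.$$
Add attributes $X$ and $Y$ with zero-hop dependencies into $\mathrm{In}_{q_0}$ and $\mathrm{In}_{q_1}$, respectively. Let $\mathbf X=\{G_{q_0}.X\}$ and $\mathbf Y=\{G_{q_1}.Y\}$. Let $\mathbf Z$ contain every $G_q.\mathrm{In}_q$, and $V.\mathrm{Out}_\delta$ for every veto $V$ of every transition $\delta$.

An open walk alternates between unconditioned sources and conditioned sinks. The conditioned sinks are exactly the configurations. Call two configurations *linked* if they have a common unconditioned parent. The query is connected exactly when a chain of links joins a configuration with state $q_0$ to one with state $q_1$. Every step is a link, which proves one direction.

For the other, we show that linked configurations are both winning or both not winning. Nodes with attribute $X$ or $Y$ have one child. The conditioned children of an unconditioned node $y.\mathrm{Out}_\delta$ are the targets of $(\delta,y)$, together with $(q,y)$ if it is a configuration. If there is one target, then by (D1) it is winning exactly when $(q,y)$ is. If there are several, then by (D1) and (D2) none of these children is winning. ∎

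## 5 Theoretical Analysis

### 5.1 Preservation of d-Connection

**Theorem 5.1 (Skeleton reduction).** If the query of a tame instance is connected in some skeleton, it is connected in a skeleton with at most $N$ items. The bound $N$ is computable from the instance and the rules defining its local paths. For the rules of Lemma 4.2, it is at most triply exponential in a polynomial of the instance size.

**Example.** Suppose an employee's salary depends on the competence of co-workers, along [Employee, Develops, Product, Develops, Employee]. This path is plain. Under bridge burning semantics the theorem applies to every query about this model, including queries about arbitrarily distant collaborators.

An imitation preserves only one-step patterns, whereas an open walk may be arbitrarily long. The proof records enough in the colors to recover such a walk from any finite imitation.

*Proof.* Fix $(\sigma,b)$ and two d-connected nodes, one in $\mathbf X|_b$ and one in $\mathbf Y|_b$. Take a shortest open walk between them and choose its legs.

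*Pin* the item $b$ and the items of the two end nodes. Under path semantics, also pin the items of two simple paths certifying that the ends lie in $\mathbf X|_b$ and $\mathbf Y|_b$. Finally, pin the participants of all pinned relationship items.

Let $c_0$ give pinned items private colors. It colors every other item by its class and its membership in the sets $A_i$ for the paths in $\mathbf Z$. Under bridge burning, include the sets for $\mathbf X$ and $\mathbf Y$ as well. The number $C_0$ of colors is bounded. By Lemma 4.4, every imitation of $(\sigma,c_0)$ has the following property.

(∗) The copies of the end nodes lie in $\mathbf X|_b$ and $\mathbf Y|_b$. Whether $x.A$ is conditioned depends only on $A$ and $c_0(x)$, in the same way as in $\sigma$.

*Step 1: Representatives.* Form a core from the edges of the legs and up to two edges for each entity and color. By Lemma 4.5 its degree is at most $\Delta=a+2\mu+2C_0$. Lemma 4.6 gives $\sigma_1$ and $c_1$. The legs survive in $\sigma_1$. Two slots of one leg that had different values in $\sigma$ are rivals, so their values now have different $c_1$-colors.

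*Step 2: Recording the walk.* List the legs consecutively as $x_0,\dots,x_\ell$, writing twice each item where two legs meet. If there are no legs, the list is empty and the statements below about times are vacuous.

Distinct times $t,t'$ *conflict* if $x_{t'}$ is equal or adjacent to $x_s$ for some $s$ with $|s-t|\le1$, or if the same holds with $t$ and $t'$ exchanged. Only boundedly many times are within one step of a visit to a representative. Give each of them its own serial number. Every other time has at most $6(\Delta+1)\mu$ conflicts. So boundedly many serial numbers suffice to give conflicting times different numbers.

The *label* $\lambda(t)$ consists of the serial number of $t$, the kind of its leg, its position in the leg, and the $c_1$-colors of the values of all slots of the leg. Put $\lambda(-1)=\mathrm{start}$ and $\lambda(\ell+1)=\mathrm{stop}$. Let $c_2(x)$ record:

- the color $c_1(x)$;
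- the $c_1$-colors of the participants of $x$, if it is a relationship item;
- the set of triples $(\lambda(t-1),\lambda(t),\lambda(t+1))$ with $x_t=x$.

This coloring has boundedly many colors. Lemma 4.7 gives an imitation $\sigma_2$ of $(\sigma_1,c_2)$ of bounded size. It also imitates $(\sigma,c_0)$.

*Step 3: Recovering the walk.* In either $\sigma_1$ or $\sigma_2$, form a digraph on the pairs $(x,\theta)$, where $\theta$ is a triple recorded in the color of $x$. Draw an arc from $(x,(p,q,r))$ to $(y,(q,r,s))$ whenever $y$ is equal or adjacent to $x$.

In $\sigma_1$ the pairs correspond to times. An arc from $t$ to $t'$ forces $t'$ and $t+1$ to have the same serial number. They would conflict if they were distinct, so $t'=t+1$. The digraph is therefore the path $0\to1\to\dots\to\ell$.

All in-degrees and out-degrees are at most one, so they are determined by the triple and the profile of the item. Hence in $\sigma_2$ they all equal one, except that a triple beginning with start has in-degree zero and a triple ending with stop has out-degree zero. Follow the arcs from the start pair at the copy of $x_0$. No pair can repeat, so we reach a stop pair. It lies at the copy of $x_\ell$, since that item is pinned.

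Any two consecutive labels on this route are consecutive in $\sigma_1$. The route therefore splits into complete legs, each with the kind and slot colors of an original leg. Within a leg, consecutive items have different classes and so are adjacent. Where two legs meet, the items have the same class and so are equal.

Each new leg is a witness, because slots that must differ have different colors. Each meeting point has the same two kinds and the same $c_0$-color as an original meeting point. The first and last legs have the kinds of the original first and last legs. By (∗), the legs form an open walk from $\mathbf X|_b$ to $\mathbf Y|_b$.

*Step 4: Removing twins.* Merge each class of twins in $\sigma_2$ into one item, obtaining a skeleton $\sigma_3$.

First, twins have the same $c_0$-color. The copy of a pinned relationship item has no twin. Indeed, its participants have private colors, so the profile of a twin would exhibit a twin in $\sigma$. Any other two twins are exchanged by an automorphism of the multiskeleton that fixes the base. They lie in the same sets $A_i$, so by Lemma 4.4 they have the same color.

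Second, $c_0$-profiles are preserved. Only a count of two at an entity could change. Let $e'$ be such an entity, and let $e$ have the same $c_2$-profile in $\sigma_1$. Then $e$ has two core neighbors $r,r'$ of the relevant $c_0$-color. They are not twins in $\sigma$, so for some class $E$ their $E$-slots are rivals. Thus $c_2(r)$ and $c_2(r')$ record different colors for the $E$-participant. The entity $e'$ has neighbors of both these $c_2$-colors, and they are not twins. So $\sigma_3$ imitates $(\sigma,c_0)$, and (∗) holds in it.

Third, the legs remain witnesses. Entities are not merged. If two relationship positions of the same class must differ, then in the original leg they had rival participant slots. The labels record different colors for these slots, so the corresponding items of $\sigma_2$ are not twins.

Hence the query is connected in $\sigma_3$. For the rules of Lemma 4.2, the numbers $C_0,\mu,\Delta,\Lambda$ are singly exponential. The numbers of representatives, labels and $c_2$-colors are doubly exponential. Lemma 4.7 then gives the stated bound. ∎

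### 5.2 Soundness and Completeness

**Theorem 5.2.** Over arbitrary schemas, Algorithm 1 decides relational d-separation in each of these cases:

1. bridge burning semantics, plain dependency paths, and an arbitrary query;
2. path semantics, plain paths in $\mathbf Z$, and arbitrary $\mathbf D$, $\mathbf X$ and $\mathbf Y$.

*Proof.* Both cases are tame by Lemma 4.2. A returned skeleton refutes separation directly. If none is returned, Theorem 5.1 shows that no connecting skeleton exists. ∎

### 5.3 Undecidability

**Theorem 5.3.** Under either semantics, relational d-separation is $\Pi^0_1$-complete. This holds for one fixed system of entity and relationship classes with every cardinality many, and for models in which every attribute is a source or a sink. Moreover:

1. under path semantics, dependencies of at most two hops and query paths of at most five hops suffice;
2. under bridge burning semantics, paths of at most ten hops suffice.

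**Example.** Under path semantics, consider a walk $b,y,e,s,e',y'$ with class sequence $V=[B,I,E,J,E',I]$, in which only the class $I$ repeats. If $y'\ne y$, the walk is simple and $y'\in V|_b$. So when $V.A$ is conditioned, an open walk can use $y'.A$ as a non-collider only if $y'=y$.

With five hops, openness can therefore force a cycle to close. Profiles do not record this information, so the reduction fails. The proof obtains such a test under both semantics and uses it to force a grid.

*Proof.* Membership in $\Pi^0_1$ follows by enumerating skeletons. For hardness, we construct a deterministic walker that can win exactly when a given computation halts.

*Step 1: Classes and instructions.* The entity classes are $B,D,E_1,\dots,E_6$. Each of three relationship classes $R,S,T$ has all eight as participants. There are also finitely many binary classes $M_i$ on $B$ and $E_1$. Every cardinality is many.

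Below, $I,J,K$ are $R,S,T$ in some order. An item of one of these classes is *active* if it is adjacent to $b$. Its $E_g$-participant is its *port* $g$. An $R$-item *has mark $i$* if it lies in $[B,M_i,E_1,R]|_b$.

Unless stated otherwise, a state of class $I$ has guard $[B,I]$, so the walker stands on active items. A transition with a zero-hop path leaves the walker in place. Two such transitions branch on a mark. One vetoes the path $[B,M_i,E_1,R]$. The other enters a state with that path as its guard, and from there returns to a state with guard $[B,R]$.

We need three more instructions, each applied at an active $I$-item $y$.

- A *half-move* through port $g$ goes to the unique active $K$-item sharing port $g$ with $y$. It fails if there is none or more than one.
- A *move* $y\mapsto y\cdot g_K$ consists of three half-moves: there, back, and there again. It is defined when the port has exactly one active $I$-item and one active $K$-item. It is a partial injection with inverse $g_I$.
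- A *pair test* checks that $y\cdot i_J=y\cdot j_J$ for given ports $i\ne j$, and ends at $y$.

Steps 2 and 3 implement the instructions so that, in every skeleton, an instruction that finishes has the stated effect. Step 6 checks that they finish in the skeleton we need.

*Step 2: Path semantics.* For a half-move, use a transition with path $[K,E_g,I]$. Follow it by a zero-hop transition with veto $[B,K,E_g,K]$. If the first transition has several targets, each of them is vetoed by the second. This gives the stated effect and (D2).

For a pair test, move to $y'=y\cdot i_J\cdot j_I$. Then take a zero-hop transition with veto $[B,I,E_i,J,E_j,I]$. As in the example, passing it forces $y'=y$. Hence $y\cdot i_J=y\cdot j_J$.

*Step 3: Bridge burning semantics.* For distinct ports $g,i,j$, put
$$P_1=[K,B,K,E_g,I,D,I],\qquad P_2=[K,B,K,E_g,I,E_i,J,E_j,I,D,I],$$
$$V_1=[B,K,E_g,I,D,I],\qquad V_2=[B,K,E_g,I,E_i,J,E_j,I],$$
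and let $V_3$ be $V_2$ followed by $D,I$. A *short jump* is a transition with path $P_1$ and veto $V_1$. A *long jump* has path $P_2$ and all three vetoes.

We claim that if either jump from any $I$-item $y$ has a target $k$, then $k$ is the unique active $K$-item sharing port $g$ with $y$.

Let $W=[B,K,E_g,I]|_b$, the set of $I$-items sharing port $g$ with some active $K$-item. Let $L_l$ be the levels of the jump's path from $k$. Since $k$ is active, $L_1=\{b\}$. So $L_4\subseteq W$ consists of the $I$-items sharing port $g$ with an active $K$-item other than $k$. As $y$ is in the last level, $y\notin L_4$. It therefore suffices to prove $y\in W$.

Suppose $y\notin W$. For a short jump, $y$ shares its $D$-participant with an item of $L_4\subseteq W$, so $y\in V_1|_b$. For a long jump, let $\Phi(W)$ be the set of ends of walks from $W$ with class sequence $[I,E_i,J,E_j,I]$. Then $y$ shares its $D$-participant with some $y'\in L_8\subseteq\Phi(W)$. If $y'\in W$, then $y\in V_1|_b$. Otherwise $y'\in\Phi(W)\setminus W=V_2|_b$, and so $y\in V_2|_b\cup V_3|_b$. In every case $y$ is vetoed, a contradiction.

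Thus (D2) holds, and a short jump implements a half-move.

For a pair test, fix $g\notin\{i,j\}$. Move to $y^-=y\cdot j_J\cdot i_I$, continue to $k^-=y^-\cdot g_K$, and retrace these moves to $y$. Take a long jump to its target $k$, and move back to $y=k\cdot g_I$.

Suppose all this succeeds. If $k^-\ne k$, then $y^-\in L_4$. Since $y\notin L_4$, it follows that $y\in L_8$, contradicting $y\in L_{10}$. So $k^-=k$, and injectivity gives $y^-=y$. Hence $y\cdot i_J=y\cdot j_J$.

*Step 4: Closing a square.* On $R$-items define the partial injections
$$\mathrm{east}(x)=x\cdot1_S\cdot2_R,\qquad \mathrm{north}(x)=x\cdot3_S\cdot1_R.$$
The *square test* at $x_0$ first visits $\mathrm{north}(x_0)$ and returns. It then moves through ports $1,\dots,6$ in order, alternately to classes $S$ and $R$, visiting $x_1,\dots,x_6$. Along the way it makes these pair tests:

- (a) $x_i\cdot i_T=x_i\cdot(i+1)_T$ for $i=1,\dots,6$, where port $7$ means port $1$;
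- (b) $x_3\cdot4_R=x_3\cdot1_R$, $\ x_4\cdot5_S=x_4\cdot2_S$, and $x_5\cdot6_R=x_5\cdot3_R$.

Let $e_i$ be the port crossed from $x_{i-1}$ to $x_i$. By (a), one $T$-item contains $e_1,\dots,e_6$ and also port $1$ of $x_6$. That port must then be $e_1$. Since $e_1$ has only one active $R$-item, $x_6=x_0$.

The first equation of (b) gives $x_4=\mathrm{north}(\mathrm{east}(x_0))$. The other two give $x_4=x_0\cdot3_S\cdot2_R$. This equals $\mathrm{east}(\mathrm{north}(x_0))$, because the moves $1_R$ and $1_S$ cancel. So a successful square test returns to $x_0$ and certifies that east and north commute there, with both sides defined.

*Step 5: The computation.* Fix a one-tape Turing machine with a $\Sigma^0_1$-complete halting set that never moves left of its first cell. Given an input $u$, let the row $w_0$ consist of $\#$, the initial configuration, some number of blanks, and $\#$. Each later row $w_{t+1}$ has the same length and the same two delimiters. Each interior symbol is a fixed function, never equal to $\#$, of the three nearest symbols of $w_t$. This function simulates the machine, and a head that steps onto $\#$ disappears. The machine halts on $u$ exactly when, for some number of blanks, some row contains a halting symbol.

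Code the symbols by sets of marks. The walker starts on any active $R$-item. It checks that the symbols along successive east moves spell a possible $w_0$, and returns to the left delimiter. It then repeats the following procedure on the current row $y_0,\dots,y_{m+1}$.

1. Accept if the row contains a halting symbol.
2. Run the square test at $y_0,\dots,y_m$.
3. Check that each $\mathrm{north}(y_z)$ carries the symbol prescribed for the next row.
4. Return to $y_0$ and move north.

Finite control suffices, since moves are invertible and the delimiters identify the ends of the row. A failed check stops the walker without accepting. The only choice between transitions is the branch on a mark, so (D1) holds.

By the square tests, the items $\mathrm{north}(y_z)$ form a row under east. By induction, the row reached after $t$ rounds spells $w_t$. So if the walker wins in any skeleton, the machine halts on $u$.

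*Step 6: A skeleton for a halting computation.* Suppose the machine halts. Choose enough blanks, and take $n\ge2$ larger than the width and the number of rows needed. For $z\in\mathbb Z_n^2$, create items $r_z,s_z,t_z$ of classes $R,S,T$. All have the same $B$-participant $b$ and the same $D$-participant $d$. Create an $E_i$-item $e_{i,z}$ that belongs to $r_z$, $s_{z+\alpha_i}$ and $t_{z+\beta_i}$, with these offsets:

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\alpha_i$ | $(0,0)$ | $(-1,0)$ | $(0,1)$ | $(0,0)$ | $(-1,0)$ | $(0,1)$ |
| $\beta_i$ | $(0,0)$ | $(-1,0)$ | $(-1,0)$ | $(-1,-1)$ | $(-1,-1)$ | $(0,0)$ |

East adds $(1,0)$ and north adds $(0,1)$. The equations (b) hold because $\alpha_{i+3}=\alpha_i$. Starting at $r_z$, the square test crosses the ports $e_{i,z-\beta_i}$. These all belong to $t_z$, so (a) holds. Add marks so that the items $r_{(\cdot,t)}$ spell $w_t$.

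Finally, for each choice of $I,J,K$ and distinct $g,i,j$, add four items $k^*,y^*,s^*,y^{**}$ of classes $K,I,J,I$. Consecutive ones share the ports $g$, $i$ and $j$, in that order. Their other ports are all distinct, every port of these four items is new, and all four are adjacent to $b$ and $d$. The result is a skeleton in which each port has at most one neighbor of each class.

Under path semantics, no half-move is vetoed. In a true pair test at $y$, the only walk to $y$ with the veto's class sequence visits $y$ twice. So the test passes.

Under bridge burning, consider a jump from a grid item $y$ to $k=y\cdot g_K$. We have $y\in W\setminus L_4$, and items of $W$ are never vetoed. For a short jump, the other grid $I$-items lie in $L_4$. Hence $d\in L_5$ and $y\in L_6$. For a long jump in a true pair test, the only walk to $y$ with class sequence $[I,E_i,J,E_j,I]$ starts at $y$, so $y\notin L_8$. On the other hand, $y^*\in L_4$ and $y^{**}\in L_8$. Hence $d\in L_9$ and $y\in L_{10}$.

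So every instruction finishes, and the walker wins from $r_{(0,0)}$. By Lemma 4.9, the resulting query is separated exactly when the machine does not halt on $u$. The hop bounds can be read from Steps 1–3. ∎

**Corollary 5.4.** Under either semantics:

1. No effective proof system is sound and complete for relational d-separation. No computable function of the instance bounds the size of a smallest connecting skeleton.
2. The problem remains undecidable when skeletons must satisfy any fixed lower bound on entity degrees.
3. Relational $\sigma$-separation is undecidable.

*Proof.* For 1, connected queries are enumerable. A complete proof system would make separated queries enumerable too, and a size bound would allow exhaustive search. Either would decide the problem.

For 2, add a relationship class on all entity classes, with every cardinality many, that no path mentions. Items of this class, together with new entities, can raise all degrees without changing any terminal set of an existing item.

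For 3, $\sigma$-separation equals d-separation on acyclic graphs. ∎

## 6 Conclusion

Relational d-separation has no sound and complete algorithm, under either semantics, even without cycles or cardinality constraints. Reduction to cluster representatives does give such an algorithm when dependencies have witnesses and conditioning sets are determined by local patterns. Under path semantics, these results locate the boundary exactly between four and five hops in the conditioning set.

Two questions remain. Under bridge burning semantics, we have not classified dependencies of five to nine hops. Also, Algorithm 1 establishes decidability but is far too slow for practice, and we have not determined the exact complexity of the decidable cases.

## LLM Usage Disclosure

This paper, including its proofs, was written by a large language model. The proofs have not been formally verified.
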